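# MOMENT-FREE RECOVERY FROM WEIGHTED AGGREGATES: A CYCLOTOMIC DICHOTOMY AND MINIMAX EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replicate contrasts remove unknown offsets from group totals without any moment assumption. We ask when the law of a single unit can then be recovered without one. We consider one design of known positive weights $a_j$, at least three replicates, and i.i.d. units whose characteristic function has no zeros. If the largest weight is unique and scaled to one, moment-free identification up to translation holds exactly when $\sum_j a_j^s$ factors into cyclotomic polynomials. Every other such design needs moments of order at least $\log 2/(4\log\kappa)$, where $\kappa$ is the ratio of the extreme weights. With fewer moments, an asymmetric law can have exactly symmetric totals. The bound is sharp within a factor of four. For arbitrary positive weights, a bounded $p$-th moment, and characteristic functions decaying like $e^{-|t|^\alpha}$, we also determine the minimax exponent for recovering the unit density in supremum norm.

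## 1 INTRODUCTION

Aggregates are often weighted. A portfolio holds unequal positions, and a pooled assay mixes unequal volumes. Anonymous (2027) studies repeated weighted totals that share an unknown offset. That paper's Pair–Triple Spectral Recovery (PTSR) estimates the unit law up to reflection from pairs, then chooses the orientation from the phase of a triple contrast. Its statistics are bounded, so its guarantees need no moments. They do assume that the contrast has nonzero phase.

We ask how far moment-free recovery extends beyond the parametric families used there. The main obstacle is the weighting. A weighted sum can cancel the entire phase of a heavy-tailed law, and then no amount of replication reveals the orientation.

Whether this happens depends on the arithmetic of the weights. Among laws whose characteristic functions have no zeros, the designs $(1,1,1)$ and $(4,2,1)$ need no moments. The design $(2,1,1)$ needs one moment, and for $(1.01,1,1)$ sixty-nine moments are not enough.

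**Contributions.** The moment threshold is set by the complex zeros of $\sum_j a_j^s$, a connection that goes back to Linnik (Section 2). Our results are the following.

- Among positive designs with a unique largest weight, we classify those whose threshold is zero. We prove that all others have threshold at least $\log 2/(4\log\kappa)$, whatever the number of units (Section 4.1). The proof transfers Dimitrov's solution of the Schinzel–Zassenhaus conjecture to arbitrary real weights.
- For every positive design, we construct an estimator (Section 3) and prove a lower bound with the same exponent, under a moment bound and stable-type spectral decay (Section 4.2). The lower bound uses only a law and its reflection, so it applies even if the pair stage of PTSR is exact.

## 2 LEARNING FROM WEIGHTED AGGREGATES

### 2.1 Observations and target

We use the model of Anonymous (2027) at one covariate anchor, with no additional measurement noise. Scale the known weights so that $1=a_1\ge a_2\ge\dots\ge a_k>0$, and put $\kappa=1/a_k$. For a fixed $R\ge3$, we observe

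$$Z_n^{(r)}=M_n+S_n^{(r)},\qquad S_n^{(r)}=\sum_{j=1}^k a_jU_{nj}^{(r)},\qquad n\le N,\quad r\le R. \tag{1}$$

The hidden responses $U_{nj}^{(r)}$ are i.i.d. with law $Q$. The offsets $M_n$ are arbitrary unknown constants. The target is $Q$ up to translation.

For $p\ge0$, let $\mathcal Q_p$ contain the laws with $\mathbb E|U|^p<\infty$ whose characteristic function $\Phi$ has no real zeros. Thus $\mathcal Q_0$ imposes no moment condition. Write $\psi=\log\Phi$ for the continuous logarithm with $\psi(0)=0$. The unshifted total $S$ has log characteristic function $A\psi$, where

$$Af(t)=\sum_j f(a_jt).$$

### 2.2 Phases cancelled by the weights

Define the *weight polynomial* and the *moment threshold* by

$$W(s)=\sum_j a_j^s,\qquad p_\star=\sup\big(\{0\}\cup\{\operatorname{Re}s:W(s)=0\}\big). \tag{2}$$

As $\operatorname{Re}s\to\infty$, $W(s)$ tends uniformly to the number of weights equal to one. Hence $p_\star$ is finite. A zero $s=\beta+i\tau$ has $\tau\ne0$, because $W$ is positive on the real line. It gives a nonlinear odd phase that aggregation cancels:

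$$h_s(t)=\operatorname{sgn}(t)\,|t|^\beta\cos(\tau\log|t|),\qquad Ah_s=0. \tag{3}$$

**Proposition 1 (Moment threshold).**

*(a) If $p\ge p_\star$, the joint law of the replicate differences determines $Q$ within $\mathcal Q_p$ up to translation.*

*(b) If $0\le p<p_\star$, some $Q\in\mathcal Q_p$ is not symmetric about any point but has a symmetric total $S$. This law and its reflection generate identically distributed data, even with known offsets.*

This is a version of a classical criterion (Section 5), and we claim no novelty for it. Appendices A.2 and C.2 prove the form we need.

For example, when $\epsilon$ is small,

$$\Phi(t)=\exp\{-|t|+i\epsilon t\cos(\pi\log_2|t|)\}$$

is the characteristic function of an asymmetric law for which $2U_1+U_2+U_3$ is exactly Cauchy (Appendix C.1).

## 3 SPECTRAL INVERSION OF THE WEIGHTS

For $p>0$ and $0<\alpha\le2$, let $\mathcal Q(p,\alpha,K)$ contain the laws satisfying

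$$\mathbb E|U|^p\le K,\qquad K^{-1}\le e^{|t|^\alpha}|\Phi(t)|\le K\quad\text{for all }t.$$

After rescaling, each asymmetric stable mixture of Anonymous (2027) belongs to such a class for $p<\alpha$ and large $K$. We describe an estimator for this class when $p>p_\star$.

### 3.1 Undoing the aggregation

Fix a noninteger $\nu\in(p_\star,p)$ and put $m=\lfloor\nu\rfloor$. Let $Jf$ be the degree-$m$ Taylor polynomial of $f$ at zero, and let $\Lambda$ be the set of finite products of the weights. Lemma 6 gives an expansion

$$\frac1{W(s)}=\sum_{\lambda\in\Lambda}c_\lambda\lambda^s,\qquad \sum_\lambda|c_\lambda|\lambda^\nu<\infty.$$

For $f$ in the Hölder space $C^\nu[0,t]$, define

$$A^{-1}f(t)=\sum_{l=0}^m\frac{f^{(l)}(0)\,t^l}{l!\,W(l)}+\sum_{\lambda\in\Lambda}c_\lambda\,(f-Jf)(\lambda t). \tag{4}$$

The series converges absolutely and $J$ commutes with $A$. The identity $W\cdot(1/W)=1$ therefore gives $A^{-1}Af=f$.

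### 3.2 Estimating contrast spectra

For $v\in\mathbb R^R$ with $\sum_rv_r=0$, put $b(v)=\sum_r\psi(v_r)$. Write $v=tu$ with $t=\max(1,\|v\|_\infty)$. The contrasts $Y_n=\sum_ru_rZ_n^{(r)}$ are free of offsets. Their characteristic function $F$ satisfies $b(v)=A^{-1}(\log F)(t)$. With $\widehat F$ the empirical characteristic function, set

$$\widehat b(v)=A^{-1}(\log\widehat F)(t). \tag{5}$$

If $\widehat F$ vanishes somewhere on $[0,t]$, set $\widehat b(v)=0$.

### 3.3 Reconstructing the law

We estimate $\psi_0(t)=\psi(t)-it\operatorname{Im}\psi(1)$. It belongs to a translate of $Q$ and gives the same $b$. Write $b[x,y]=b(x,y,-x-y,0,\dots,0)$. For $0\le t\le1$,

$$\psi_0(t)=\tfrac12b[t,0]+i\operatorname{Im}\Big\{\int_{-t}^{1-t}b[t,y]\,dy+\int_0^tb[y,1-y]\,dy\Big\}. \tag{6}$$

To check this, put $\vartheta=\operatorname{Im}\psi$ and $I=\int_0^t\vartheta+\int_{1-t}^1\vartheta$. Since $\vartheta$ is odd, the two integrals have imaginary parts $\vartheta(t)-I$ and $I-t\vartheta(1)$.

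For $t>1$, we use the recursion

$$\psi_0(t)=b(v)-\sum_{r\ge2}\psi_0(v_r),\qquad
v=\begin{cases}\big(t,-\frac t{R-1},\dots,-\frac t{R-1}\big),&\alpha>1,\\[2pt](t,1-t,-1,0,\dots,0),&\alpha\le1.\end{cases} \tag{7}$$

For $R=3$ and $\alpha>1$, this is PTSR's triple contrast. Define

$$g=1+\min\{1,(R-1)^{1-\alpha}\},\qquad \Gamma=g\,W(\alpha)>1. \tag{8}$$

The vectors in (7) satisfy $\sum_r|v_r|^\alpha\le gt^\alpha+1$.

Characteristic functions in the class are equicontinuous and bounded away from zero on $[-1,1]$. Hence $|b(v)|\le B$ for $\|v\|_\infty\le1$, where $B$ depends only on the class and $R$.

**Algorithm 1** Spectral inversion

1. For $0<t\le1$, compute $\widehat\psi(t)$ from (6), using $\widehat b$ projected onto the disc of radius $B$.
2. Extend $\widehat\psi$ by (7), using $\widehat b$, $\widehat\psi(0)=0$ and $\widehat\psi(-t)=\overline{\widehat\psi(t)}$.
3. Let $\widehat\Phi(t)$ be the projection of $e^{\widehat\psi(t)}$ onto the disc of radius $Ke^{-|t|^\alpha}$.
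4. Return $\widehat q(x)=(2\pi)^{-1}\int_{-T}^Te^{-itx}\widehat\Phi(t)\,dt$, where $T^\alpha=\log N/(2\Gamma)$.

## 4 RESULTS

### 4.1 Moment-free designs

Let $\mathrm{Cyc}_n$ be the $n$-th cyclotomic polynomial. Call a design *cyclotomic* if

$$W(s)=\prod_l\mathrm{Cyc}_{n_l}(x_l^{\,s})$$

for finitely many $n_l\ge2$ and $x_l\in(0,1)$. Every geometric progression $(1,x,\dots,x^{k-1})$ is cyclotomic. So is the list of pairwise products of two cyclotomic designs.

**Theorem 2 (Cyclotomic dichotomy).** *Suppose that $k\ge2$ and the largest weight is unique. If the design is cyclotomic, then $p_\star=0$. Otherwise,*

$$p_\star\ge\frac{\log2}{4\log\kappa}. \tag{9}$$

*Hence the design identifies every law in $\mathcal Q_0$ up to translation if and only if it is cyclotomic. If $\log a_2,\dots,\log a_k$ are linearly independent over $\mathbb Q$, then $p_\star$ is the solution of $\sum_{j\ge2}a_j^{p_\star}=1$.*

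Appendix A.3 gives the proof. It approximates $W$ by integer polynomials while preserving every multiplicative relation among the weights.

**Sharpness.** The design $(1,1/\kappa,1/\kappa)$ has $p_\star=\log2/\log\kappa$, so (9) is sharp within a factor of four for every $\kappa>1$. Uniqueness of the largest weight cannot be dropped. With $n$ weights equal to $1$ and $n+1$ equal to $1/\kappa$, the threshold is $\log(1+1/n)/\log\kappa$.

**Moment-free designs are rare.** Each $\mathrm{Cyc}_n$ with $n\ge2$ is palindromic, so a cyclotomic design satisfies $a_ja_{k+1-j}=a_k$ for all $j$. For three units, only geometric progressions qualify. By the last part of the theorem, almost every design has $p_\star\ge\log(k-1)/\log\kappa$. For example, almost every choice of sixteen weights within a factor of two hides the orientation of some law with a finite third moment.

### 4.2 Minimax density recovery

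Let $\operatorname{dist}(f,q)=\inf_y\|f-q(\cdot-y)\|_\infty$, and write $q$ for the density of $Q$. The minimax risk is

$$\mathfrak M_N=\inf_{\widehat q}\ \sup_{Q\in\mathcal Q(p,\alpha,K)}\ \sup_{M_1,\dots,M_N}\ \mathbb E\operatorname{dist}(\widehat q,q).$$

**Theorem 3 (Minimax exponent).** *Fix positive weights, $R\ge3$, $p>0$, $0<\alpha\le2$, and $K\ge K_0(p,\alpha)$. If $p<p_\star$, then $\inf_N\mathfrak M_N>0$. If $p\ge p_\star$, then*

$$\mathfrak M_N=N^{-\rho+o(1)},\qquad \rho=\min\Big\{1-\frac{p_\star}{p},\ \frac1{2g\,W(\alpha)}\Big\}. \tag{10}$$

*The lower bounds hold even if the estimator is told $Q$ up to reflection.*

Appendices B and C give the proof. The weight polynomial enters (10) twice. Its zeros measure the cost of extreme totals that the sample has not yet seen. Its value at $\alpha$ measures the loss of high frequencies. More replicates can improve the second term but never the first. At $p=p_\star>0$, the law is identified but no polynomial rate is possible.

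Low frequencies alone have a second threshold, at twice the first.

**Corollary 4 (Root-$N$ threshold).** *In the setting of Theorem 3, use the loss $\inf_y\int_0^2|\widehat\Phi(t)-e^{iyt}\Phi(t)|\,dt$. The minimax risk is $O(N^{-1/2})$ if $p>2p_\star$, and is not $O(N^{-1/2})$ if $p<2p_\star$.*

**Scope.** The constants depend on the design. For nearly equal weights, our indistinguishable laws may be very close to each other. The results do not contradict those of Anonymous (2027), whose guarantees assume nonzero phase and whose main benchmark has equal weights, so that $p_\star=0$. They show that for most unequal designs with three or more units, nonzero phase does not follow from asymmetry.

## 5 RELATED WORK

**Linear forms in i.i.d. variables.** Analysing linear forms through the zeros of an exponential polynomial, and building counterexamples from log-periodic terms such as (3), is due to Linnik; see Kagan et al. (1973). The closest work on identification is Belomestny & Prokhorov (2003) and Belomestny (2005). The latter gives necessary and sufficient conditions for a linear statistic with positive coefficients to determine the summand law. We have not had access to the full text of these two papers, and we treat Proposition 1 as known in substance. Jacobsen et al. (2009) show that zeros of $W$ on a given vertical line decide whether regular variation of a weighted sum passes to its summands, and they study the analogous question for stable laws. To our knowledge, the cyclotomic classification, the gap (9), and the exponent (10) are new.

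**Estimation from aggregates and replicates.** Linton & Whang (2002), Meister (2007), and Duval & Kappus (2017) estimate densities from equally weighted groups. There $W$ has no zeros, so the first term of (10) plays no role. Glück et al. (2018) invert a related dilation equation for the Lévy density of a moving average and give upper error bounds. Identification of the total's law from three shifted replicates is Kovalenko's theorem (Kagan et al., 1973). Our model and the reflection question come from Anonymous (2027).

**Integer polynomials and Dirichlet series.** The number-theoretic inputs are the theorems of Boyd (1981), Lawton (1983), and Dimitrov (2019), stated in Appendix A.3. Lemma 5 and the formula for rationally independent weights use Bohr's standard method of lifting a Dirichlet polynomial to a torus. Lemma 6 is a Wiener lemma of the kind proved by Hewitt & Williamson (1957).

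## 6 CONCLUSION

Bounded contrasts remove offsets without moments, but undoing unequal weights usually requires moments. For a single positive design with a unique largest weight, and characteristic functions without zeros, the exceptions are exactly the cyclotomic designs. Under stable-type decay, the weight polynomial also determines the minimax exponent. We leave open the best constant in (9) and the subpolynomial factors in (10).

## A THE WEIGHT POLYNOMIAL AND IDENTIFICATION

Throughout the appendices, $c,C>0$ may depend on the design, $R$, the class, and fixed auxiliary exponents, but not on $N$.

### A.1 Twisted zeros and the inverse series

Put $\ell_j=-\log a_j$. The additive group generated by the $\ell_j$ is free, with a basis $\omega_1,\dots,\omega_d>0$. Write $\ell_j=\langle e_j,\omega\rangle$ with $e_j\in\mathbb Z^d$. For $\zeta$ in the unit torus $\mathbb T^d$, define

$$W_\zeta(s)=\sum_j\zeta^{e_j}a_j^s.$$

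**Lemma 5 (Twisted zeros).** *No $W_\zeta$ vanishes in $\operatorname{Re}s>p_\star$. Moreover, $1/W$ is bounded on $\operatorname{Re}s\ge\nu$ for every $\nu>p_\star$.*

*Proof.* Kronecker's approximation theorem gives real $\tau_n$ with $e^{-i\tau_n\omega}\to\zeta$ coordinatewise. Then $W(s+i\tau_n)\to W_\zeta(s)$ locally uniformly. The limit is nonzero for large real $s$, so Hurwitz's theorem gives the first claim.

Each value $W(\beta+i\tau)$ equals some $W_\zeta(\beta)$. The map $(\zeta,\beta)\mapsto W_\zeta(\beta)$ extends to a continuous nonvanishing function on the compact set $\mathbb T^d\times[\nu,\infty]$. This gives the second claim. □

**Lemma 6 (Inverse series).** *There is an expansion $1/W(s)=\sum_{\lambda\in\Lambda}c_\lambda\lambda^s$ with $\sum_\lambda|c_\lambda|\lambda^\nu<\infty$ for all $\nu>p_\star$.*

*Proof.* For large $\beta=\operatorname{Re}s$, a geometric series gives an absolutely convergent expansion. Its coefficients are

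$$c_\lambda=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\frac{\lambda^{-\beta-i\tau}}{W(\beta+i\tau)}\,d\tau.$$

By Cauchy's theorem and Lemma 5, we may move $\beta$ to any $\nu'\in(p_\star,\nu)$. The horizontal segments contribute $O(1/T)$. Hence $|c_\lambda|\le C\lambda^{-\nu'}$. Finally,

$$\sum_{\lambda\in\Lambda}\lambda^{\nu-\nu'}\le\prod_{a_j<1}(1-a_j^{\nu-\nu'})^{-1}<\infty.\qquad\square$$

### A.2 Proof of Proposition 1(a)

**Removing the offsets.** Suppose that two laws in $\mathcal Q_p$ give the same law of differences. Let $f$ be the difference of their log characteristic functions. By continuity,

$$Af(x)+Af(y)+Af(-x-y)=0.$$

Thus $Af$ is odd and additive, hence linear. Its slope is imaginary because $f(-t)=\overline{f(t)}$. After translating one law, we may assume $Af=0$.

The moment condition gives $f(t)=P(t)+o(|t|^p)$ at zero, for a polynomial $P$ of degree at most $p$. Then $AP=0$. Since $A$ multiplies $t^l$ by $W(l)>0$, we have $P=0$.

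**Removing the weights.** Put $w(x)=f(e^{-x})$. Then $w(x)=o(e^{-px})$ as $x\to\infty$, and $\sum_jw(x+\ell_j)=0$. The transform $\mathcal L(s)=\int_0^\infty w(x)e^{sx}dx$ is holomorphic for $\operatorname{Re}s<p$ and satisfies

$$W(s)\mathcal L(s)=\sum_ja_j^s\int_0^{\ell_j}w(x)e^{sx}dx.$$

This continues $\mathcal L$ meromorphically to $\mathbb C$. It has no poles with $\operatorname{Re}s>p$, because $p\ge p_\star$. It has none with $\operatorname{Re}s=p$, because $\mathcal L(s)=o(1/(p-\operatorname{Re}s))$ as that line is approached from the left.

By Lindelöf's theorem, an entire quotient of entire functions of exponential type has exponential type. The Paley–Wiener theorem, applied on $\operatorname{Re}s=-1$, now shows that $w(x)=0$ for all large $x$. The relation $\sum_jw(x+\ell_j)=0$ propagates this to all $x$. Hence $f=0$. □

### A.3 Proof of Theorem 2

For a nonzero Laurent polynomial $P$ in $d$ variables, let $\mathsf m(P)$ be the mean of $\log|P|$ over $\mathbb T^d$. We use three results.

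- **Dimitrov (2019).** If $P\in\mathbb Z[z]$ has degree $n\ge1$ and $P(0)=1$, then either $P$ is a product of cyclotomic polynomials up to sign, or it has a root with $|z|\le2^{-1/(4n)}$.
- **Lawton (1983).** Let $v_L\in\mathbb N^d$ be a sequence such that each nonzero $e\in\mathbb Z^d$ has $\langle e,v_L\rangle\ne0$ for all large $L$. Then $\mathsf m(P(z^{v_{L,1}},\dots,z^{v_{L,d}}))\to\mathsf m(P)$.
- **Boyd (1981).** If $P$ has integer coefficients and $\mathsf m(P)=0$, then $P$ is a signed monomial times a product of cyclotomic polynomials evaluated at nonconstant Laurent monomials.

**Integer approximation.** Put $P(z_1,\dots,z_d)=\sum_jz^{e_j}$, so that $W(s)=P(e^{-s\omega})$. Let

$$v_L=(\lceil L\omega_1\rceil,\dots,\lceil L\omega_d\rceil),\qquad P_L(z)=\sum_jz^{\langle e_j,v_L\rangle}.$$

The first exponent is zero. The others equal $L\ell_j+O(1)$, and $\ell_j>0$ for $j\ge2$ because the largest weight is unique. For large $L$, therefore, $P_L$ is an integer polynomial with $P_L(0)=1$ and degree $L\log\kappa+O(1)$.

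**Case 1: infinitely many $P_L$ are not signed cyclotomic products.** Along these $L$, Dimitrov's theorem gives roots $\exp(-\beta_L/L+i\vartheta_L)$ with

$$\beta_L\ge\frac{L\log2}{4\deg P_L}\longrightarrow\frac{\log2}{4\log\kappa}.$$

With $\zeta_L=e^{i\vartheta_Lv_L}\in\mathbb T^d$, the root equation reads

$$1+\sum_{j\ge2}\zeta_L^{e_j}\exp\{-\beta_L(\ell_j+O(1/L))\}=0.$$

This forces $\beta_L$ to be bounded. A subsequential limit $(\zeta,\beta)$ satisfies $W_\zeta(\beta)=0$ and $\beta\ge\log2/(4\log\kappa)$. Lemma 5 gives $p_\star\ge\beta$, which proves (9).

**Case 2: $P_L$ is a signed cyclotomic product for all large $L$.** Then $\mathsf m(P_L)=0$. For fixed nonzero $e\in\mathbb Z^d$, we have $\langle e,v_L\rangle=L\langle e,\omega\rangle+O(1)$, which is eventually nonzero. Lawton's theorem gives $\mathsf m(P)=0$. Boyd's theorem then gives

$$W(s)=\pm x_0^{\,s}\prod_l\mathrm{Cyc}_{n_l}(x_l^{\,s}),$$

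where all bases are positive and $x_l\ne1$ for $l\ge1$. No $n_l$ equals one, because $W(0)=k\ne0$. The factors are thus palindromic, so we may take every $x_l<1$ after changing $x_0$. Since $W(s)\to1$ as $s\to+\infty$, the prefactor is one. The design is cyclotomic.

**Remaining claims.** For a cyclotomic design, every zero has $|x_l^{\,s}|=1$ for some $l$, so $p_\star=0$. The identification statement follows from Proposition 1.

If $\ell_2,\dots,\ell_k$ are rationally independent, take them as the basis. For $\zeta=(-1,\dots,-1)$, the function $W_\zeta$ vanishes at the solution $\beta\ge0$ of $\sum_{j\ge2}a_j^\beta=1$. Lemma 5 gives $p_\star\ge\beta$. The triangle inequality excludes zeros of $W$ with $\operatorname{Re}s>\beta$. □

## B UPPER BOUNDS

Densities in the class are uniformly bounded, which settles the upper bound at $p=p_\star$. Assume $p>p_\star$, take $\nu$ as in Section 3.1, and put $\theta=\min\{1/2,\,1-\nu/p\}$.

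**Lemma 7 (Contrast error).** *Uniformly over $\mathcal Q(p,\alpha,K)$ and zero-sum $v$, with $t=\max(1,\|v\|_\infty)$,*

$$\mathbb E\min\{1,|\widehat b(v)-b(v)|\}\le Ct^{\nu+1}\Big(N^{-\theta}+N^{-1/2}e^{W(\alpha)\sum_r|v_r|^\alpha}\Big).$$

*Proof.* The contrast $Y$ has $\mathbb E|Y|^p\le C$, and $|F|\ge c\exp\{-W(\alpha)\sum_r|v_r|^\alpha\}$ on $[0,t]$. On $[0,1]$ we have $|F|\ge c$, so $\|1/F\|_{C^\nu[0,1]}\le C$. Put $\Delta=\widehat F-F$.

**Linear errors.** For independent centred real $X_n$ and $1\le r\le2$, the inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum X_n|^r\le2\sum\mathbb E|X_n|^r$. Apply it to real and imaginary parts with $r=\min(2,p/\nu)$. Since $|e^{iy}-\sum_{l\le m}(iy)^l/l!|\le2|y|^\nu$, we obtain, for $l\le m$ and $x>0$,

$$\mathbb E|\Delta^{(l)}(0)|\le CN^{-\theta},\qquad \mathbb E|(\Delta-J\Delta)(x)|\le Cx^\nu N^{-\theta}. \tag{11}$$

With $\eta=\min(1,p/2)$, we also have $|e^{ixY}-e^{ix'Y}|\le2|x-x'|^\eta|Y|^\eta$. As $x$ ranges over any unit interval, these bounded functions therefore have $L^2$ bracketing numbers at most $C\epsilon^{-1/\eta}$. The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) bounds the expected supremum of the empirical process by a constant times the entropy integral. Hence $\mathbb E\sup_{[0,t]}|\Delta|\le CtN^{-1/2}$. Setting

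$$\xi=\sum_{l\le m}|\Delta^{(l)}(0)|+\sup_{[0,t]}|\Delta/F|,$$

we get

$$\mathbb E\xi\le CN^{-\theta}+CtN^{-1/2}e^{W(\alpha)\sum_r|v_r|^\alpha}. \tag{12}$$

**Taking logarithms.** Suppose $\xi\le c_0$, for a small constant $c_0$. Then $\widehat F$ has no zero on $[0,t]$, and $G=\log\widehat F-\log F$ is the principal logarithm of $1+\Delta/F$.

On $[0,1]$, compare $G$ with $\widetilde G=\log(1+(J\Delta)/F)$. Since $C^\nu[0,1]$ is a Banach algebra, $\|\widetilde G\|_{C^\nu}\le C\xi$. Also $|G-\widetilde G|\le C|\Delta-J\Delta|$, which implies $JG=J\widetilde G$. Consequently the coefficients of $JG$ are $O(\xi)$, and

$$|(G-JG)(x)|\le C\xi x^\nu+C|(\Delta-J\Delta)(x)|.$$

The same inequality holds for $1<x\le t$, where $|G|\le2\xi$ and $|JG|\le C\xi x^m$. Substituting into (4) gives

$$|\widehat b(v)-b(v)|\le Ct^\nu\xi+C\sum_\lambda|c_\lambda|\,|(\Delta-J\Delta)(\lambda t)|.$$

Take expectations using (11), (12), and Lemma 6. The event $\xi>c_0$ contributes at most $\mathbb E\xi/c_0$. □

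*Proof of the upper bounds in Theorem 3 and Corollary 4.* Step 1 of Algorithm 1 uses projected estimates, whose errors are at most $\min\{2B,|\widehat b-b|\}$. Lemma 7 and (6) give $\mathbb E|\widehat\psi(t)-\psi_0(t)|\le CN^{-\theta}$ for $0\le t\le1$.

For $t>1$, unrolling (7) produces at most $Ct$ error terms, counted with multiplicity. Each is either an error on $[-1,1]$ or a contrast error with $\|v\|_\infty\le t$ and $\sum_r|v_r|^\alpha\le gt^\alpha+1$. Since $\min\{1,|\cdot|\}$ is subadditive,

$$\mathbb E\min\{1,|\widehat\psi(t)-\psi_0(t)|\}\le C(1+|t|)^{\nu+2}\big(N^{-\theta}+N^{-1/2}e^{\Gamma|t|^\alpha}\big). \tag{13}$$

Step 3 ensures that $|\widehat\Phi-e^{\psi_0}|\le Ce^{-|t|^\alpha}\min\{1,|\widehat\psi-\psi_0|\}$. Integrate this over $|t|\le T$, and use $|\Phi(t)|\le Ke^{-|t|^\alpha}$ elsewhere. Fourier inversion gives, for large $N$,

$$\mathbb E\operatorname{dist}(\widehat q,q)\le CN^{-\theta}+C(\log N)^CN^{-1/(2\Gamma)}.$$

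Since $1/(2\Gamma)<1/2$ and $\nu$ may be taken arbitrarily close to $p_\star$, this proves the upper bound in (10).

If $p>2p_\star$, choose $\nu<p/2$, so that $\theta=1/2$. Integrating (13) over $[0,2]$ proves the upper bound in Corollary 4. □

## C LOWER BOUNDS

### C.1 Laws with a prescribed phase

Write $\langle x\rangle=1+|x|$, and let $\mathcal F^{-1}$ denote Fourier inversion. Fix $\gamma>p$, and let $f_\gamma$ be the density proportional to $\langle x\rangle^{-1-\gamma}$. Splitting the convolution integral according to which argument exceeds $|x|/2$ gives $f_\gamma*f_\gamma\le Cf_\gamma$.

Let $\varphi(t)=\exp\{1-(1+t^2)^{\alpha/2}\}$. This Schwartz function is the characteristic function of a Gaussian scale mixture, because $(1+x)^{\alpha/2}-1$ is a Bernstein function. Let $V=(1-w)\delta_0+wf_\gamma$, with $w\in(0,1/4]$ so small that $\int|x|^p\,dV\le1$. Define the base density

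$$q_0=V*\mathcal F^{-1}\varphi.$$

Then $cf_\gamma\le q_0\le Cf_\gamma$, and the $p$-th moment of $q_0$ is bounded in terms of $p$ and $\alpha$ alone. Its characteristic function $\Phi_0$ is real and satisfies $\frac12\le e^{|t|^\alpha}\Phi_0(t)\le e$.

Fix an integer $L>\gamma+1$. Call a real odd function $h$, smooth away from zero, *admissible* if

$$|t^lh^{(l)}(t)|\le\epsilon_0|t|^\gamma\qquad(0\le l\le L,\ t\ne0).$$

**Lemma 8 (Admissible phases).** *For sufficiently small $\epsilon_0$ and every admissible $h$, the function $\Phi_0e^{ih}$ is the characteristic function of a density $q_h$ in $\mathcal Q(p,\alpha,K_0)$, where $K_0=K_0(p,\alpha)$. Its reflection is $q_{-h}$.*

*Proof.* Put $\mu=\varphi\,(e^{ih}-1)$. The chain rule and the rapid decay of $\varphi$ and its derivatives give

$$|t^l\mu^{(l)}(t)|\le C\epsilon_0\min\{|t|^\gamma,|t|^{-2}\},\qquad l\le L. \tag{14}$$

In particular, $|\mathcal F^{-1}\mu|\le C\epsilon_0$. Split $\mu$ by a smooth dyadic partition of unity. By integration by parts, the piece at $|t|\asymp2^n$ contributes at most

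$$C\epsilon_02^{n(1+\gamma)}\min\{1,(2^n|x|)^{-L}\}$$

to $|\mathcal F^{-1}\mu(x)|$. The sum over $n\in\mathbb Z$ is at most $C\epsilon_0|x|^{-1-\gamma}$. Hence $|\mathcal F^{-1}\mu|\le C\epsilon_0f_\gamma$.

For small $\epsilon_0$, the real function $q_h=q_0+V*\mathcal F^{-1}\mu$ therefore lies between $0$ and $2q_0$. Its Fourier transform is $\Phi_0e^{ih}$, so it has mass one. The class bounds follow from those of $q_0$. □

For the example in Section 2.2, the function $\mu(t)=e^{-|t|}(e^{i\epsilon t\cos(\pi\log_2|t|)}-1)$ satisfies (14) with $\gamma=1$ and $\epsilon_0=\epsilon$. Its inverse transform is thus dominated by the Cauchy density when $\epsilon$ is small.

Fix a nonzero $\eta_0\in C_c^\infty(1,2)$ with $0\le\eta_0\le1$.

**Lemma 9 (Separation from the reflection).** *Let $h$ be admissible.*

*(i) Fix a zero $s$ of $W$. If $h=\epsilon h_s$ on $[1,2]$ and $\epsilon>0$ is small, then $\operatorname{dist}(q_h,q_{-h})\ge c\epsilon$. The same holds for the loss in Corollary 4.*

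*(ii) If $h(t)=T^{-L}\eta_0(t-T)$ for $t>0$, then $\operatorname{dist}(q_h,q_{-h})\ge e^{-(1+o(1))T^\alpha}$ as $T\to\infty$.*

*Proof.* Put $d_y=\|q_h-q_{-h}(\cdot-y)\|_\infty$. For $\eta\in C_c^\infty$, Parseval's identity gives

$$\Big|\int\eta\,\Phi_0\,(e^{ih}-e^{-ih+iyt})\,dt\Big|\le C_\eta d_y, \tag{15}$$

where $C_\eta$ is unchanged by translating $\eta$.

The function $y\mapsto\int\eta_0\Phi_0(1-e^{iyt})\,dt$ has nonzero derivative at zero, positive real part for $y\ne0$, and a positive limit at infinity. Its modulus is thus at least $c\min(1,|y|)$. By (15),

$$\min(1,|y|)\le C\Big(d_y+\sup_{[1,2]}|h|\Big). \tag{16}$$

(i) We may assume $d_y\le\epsilon$, so that $|y|\le C\epsilon$. The functions $t$ and $h_s(t)$ are linearly independent on $(1,2)$. Choose $\eta\in C_c^\infty(1,2)$ with $\int\eta\Phi_0t\,dt=0$ and $\int\eta\Phi_0h_s\,dt=1$. The integral in (15) is then $2i\epsilon+O(\epsilon^2)$, so $d_y\ge c\epsilon$. Both test functions are bounded and supported in $(1,2)$, so the argument also applies to the loss in Corollary 4.

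(ii) We may assume $d_y\le e^{-T^\alpha}$. Since $h=0$ on $[1,2]$, (16) gives $|y|\le Ce^{-T^\alpha}$. With $\eta=\eta_0(\cdot-T)$, the integral in (15) has imaginary part at least $cT^{-L}e^{-(T+2)^\alpha}-CTe^{-2T^\alpha}$. □

Both losses are pseudometrics. By Le Cam's two-point bound, if the data laws under $q_h$ and $q_{-h}$ are within total variation $1/2$, the minimax risk is at least a quarter of their separation.

### C.2 Exact cancellation

Suppose $0<p<p_\star$. Choose a zero $s=\beta+i\tau$ with $\beta>p$, and take $\gamma=\beta$. For small fixed $\epsilon$, the phase $h=\epsilon h_s$ is admissible. By (3), the totals under $q_h$ and $q_{-h}$ both have the real characteristic function $\prod_j\Phi_0(a_jt)$. By Lemma 9(i), the two unit laws have positive separation in both losses.

This proves the first assertion of Theorem 3. It also proves Proposition 1(b), including $p=0$, since $\mathcal Q_p\subset\mathcal Q_0$. □

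### C.3 Cancellation outside a small frequency band

Suppose $p\ge p_\star>0$. Choose a zero $s=\beta+i\tau$ with $\beta>0$, and choose $\gamma>p$. Let $\chi$ be smooth and even, equal to zero on $[-\frac12,\frac12]$ and to one outside $[-1,1]$. For small $\delta>0$, put

$$h(t)=\epsilon\,h_s(t)\chi(t/\delta),\qquad \epsilon=c_1\delta^{\gamma-\beta}.$$

On the support of $h$ we have $|t|\ge\delta/2$, so $|t^lh^{(l)}(t)|\le C\epsilon|t|^\beta\le Cc_1|t|^\gamma$. Thus $h$ is admissible for a small constant $c_1$.

The phase of the total is $H=Ah$. It vanishes for $|t|\le\delta/2$. By (3), it also vanishes for $|t|\ge\kappa\delta$. The function $t\mapsto e^{\pm iH(\delta t)}-1$ therefore has fixed compact support and $C^2$ norm at most $C\delta^\gamma$. Its inverse transform has $L^1$ norm at most $C\delta^\gamma$, and this norm is invariant under dilation. Hence

$$\|\mathcal F^{-1}(e^{\pm iH}-1)\|_1\le C\delta^\gamma.$$

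The density of a total under $q_{\pm h}$, minus its density under $q_0$, is the convolution of the latter with $\mathcal F^{-1}(e^{\pm iH}-1)$. With zero offsets, the two full data laws are thus within total variation $CNR\delta^\gamma$.

Take $\delta^\gamma=c_2/N$ with $c_2$ small. Lemma 9(i) bounds the risk below by $cN^{-(1-\beta/\gamma)}$ in both losses. Taking $\beta$ close to $p_\star$ and $\gamma$ close to $p$ gives the first term of (10). When $p<2p_\star$, we can arrange $1-\beta/\gamma<1/2$. Together with Appendix C.2, this completes Corollary 4. □

### C.4 A high-frequency phase

It remains to prove the second term of (10), which is the smaller one whenever $p_\star=0$. Fix $\gamma>p$ and take $h$ as in Lemma 9(ii). It is admissible for large $T$. The phase $H=Ah$ vanishes on $[-T,T]$, and each of its derivatives is bounded uniformly in $T$.

**The law of the differences.** For a law $f$ on $\mathbb R$, let $f^\sharp$ be the law of $(X_r-X_R)_{r<R}$, where the $X_r$ are i.i.d. from $f$. When $f$ is a density,

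$$f^\sharp(x)=\int f(z)\prod_{r<R}f(z+x_r)\,dz.$$

This operation is monotone in $f$ and commutes with convolution. Use a bar for the law of a weighted total, and put $t_R=-\sum_{r<R}t_r$. Comparing Fourier transforms gives

$$\bar q_h^{\,\sharp}-\bar q_0^{\,\sharp}=\bar V^\sharp*\mathcal F^{-1}\mu,\qquad
\mu(t_1,\dots,t_{R-1})=\Big(e^{i\sum_{r\le R}H(t_r)}-1\Big)\prod_{r\le R}\prod_j\varphi(a_jt_r).$$

**Bounding the perturbation.** On the support of $\mu$, some $|t_r|$ is at least $T$, and the other absolute values sum to at least $T$. Convexity for $\alpha>1$, or subadditivity for $\alpha\le1$, gives $\sum_r|t_r|^\alpha\ge gT^\alpha$ there.

Each derivative of $\mu$ is bounded by a fixed polynomial times $\exp\{-W(\alpha)\sum_r|t_r|^\alpha\}$. Its $L^1$ norm is therefore at most $e^{-(1-o(1))\Gamma T^\alpha}$. Integration by parts gives

$$|\mathcal F^{-1}\mu(x)|\le\epsilon_T\langle x\rangle^{-(R-1)(1+\gamma)}\le C\epsilon_Tf_\gamma^\sharp(x),\qquad \epsilon_T=e^{-(1-o(1))\Gamma T^\alpha}.$$

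The second inequality follows by restricting the integral defining $f_\gamma^\sharp$ to $0\le z\le1$. Since $\bar V*f_\gamma\le Cf_\gamma\le C'\bar q_0$, we conclude that

$$|\bar q_h^{\,\sharp}-\bar q_0^{\,\sharp}|\le C\epsilon_T(\bar V*f_\gamma)^\sharp\le C\epsilon_T\,\bar q_0^{\,\sharp}.$$

The same bound holds for $-h$. Each of the two laws of differences thus has chi-squared divergence at most $C\epsilon_T^2$ from $\bar q_0^{\,\sharp}$.

Fix $\delta>0$ and take $T^\alpha=(1+\delta)\log N/(2\Gamma)$. Then $N\epsilon_T^2\to0$, so the total variation between the two laws of all $N$ difference vectors tends to zero.

**Choosing the offsets.** Draw the offsets independently and uniformly from $[-D,D]$. The maximal risk over fixed offsets is at least the average risk under this prior.

A replicate vector is equivalent to its differences together with its last coordinate. Their joint law is within total variation $\mathbb E\min\{1,|S|/(2D)\}$ of the law in which the last coordinate is independent and uniform on $[-D,D]$. Letting $D\to\infty$ for each $N$ shows that the full data laws are eventually within total variation $1/2$.

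Lemma 9(ii) now gives $\mathfrak M_N\ge N^{-(1+\delta)/(2\Gamma)-o(1)}$. Since $\delta$ is arbitrary, this completes the proof of Theorem 3. □
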